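# Online Frank-Wolfe Overfits: Tight Regret for Smooth Stochastic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth stochastic costs, the Online Frank-Wolfe algorithm of Hazan and Kale is usually credited with nearly optimal regret, although its guarantee contains a factor of $\sqrt n$ in dimension $n$. We show that its worst-case regret is $\Theta(\sqrt T+n\log(1+T/n))$. The regret can be linear even on positive semidefinite matrices of bounded trace.

We also determine the dimension-free regret for every step size $t^{-a}$ that the algorithm allows. Shorter steps restore learning, but the best choice gives only $\Theta(T^{2/3})$. All our lower bounds hold on instances where every linear optimization has a unique solution.

## 1. Introduction

In round $t$, the Online Frank-Wolfe (OFW) algorithm of Hazan & Kale (2012) takes one Frank-Wolfe step, of size $t^{-a}$, on the average of the costs seen so far. For smooth i.i.d. costs they set $a=1/2$ and prove a regret bound of $\tilde O(\sqrt{nT})$. This is the one case in which their dependence on $T$ is nearly optimal, and it is the version used in their experiments.

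The factor $\sqrt n$ comes from uniform convergence, and one might expect a better proof to remove it. Gradient methods are stable on smooth convex costs, and the iterates of OFW move slowly. We show that a dependence on the dimension is unavoidable, and we find its exact order.

**Theorem 1.1.** *Consider i.i.d. convex costs that are $1$-Lipschitz and $1$-smooth on a domain of diameter at most $1$ in $\mathbb R^n$. For $a=1/2$, the worst-case expected regret of OFW is*
$$\Theta\big(\sqrt T+n\log(1+T/n)\big).$$
*For each fixed $a\ge0$, its worst-case expected regret over all dimensions is as follows:*

| Step exponent | $a\le\frac12$ | $\frac12\le a\le\frac34$ | $\frac34\le a\le1$ | $a>1$ |
|---|---|---|---|---|
| *Regret* | $\Theta(T)$ | $\Theta(T^{3/2-a})$ | $\Theta(T^{1-a/3})$ | $\Theta(T)$ |

*Dimension $O(T^{3/2})$ suffices for the table. Every lower bound is attained on instances in which all linear optimizations have unique solutions.*

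The theorem has three consequences.

**The standard tuning can fail to learn.** With $a=1/2$, the iterates minimize the empirical cost to accuracy $O(t^{-1/2})$. Their true excess cost can nevertheless be constant on average when $n=T$. Worst-case regret $\tilde O(\sqrt T)$ holds exactly when $n=\tilde O(\sqrt T)$.

**Shorter steps regularize.** Every $a\in(1/2,1]$ gives sublinear regret regardless of dimension. Uniform convergence cannot give such a bound, and the usual stability argument does not apply to a discontinuous linear oracle.

**No exponent gives the optimal rate.** The best entry of the table is $T^{2/3}$, at $a=1$. Xie et al. (2020) obtain dimension-free regret $\tilde O(\sqrt T)$ with one linear optimization per round, using a recursive estimate of the gradient. Using the exact empirical gradient is therefore polynomially worse than using their cheaper estimate.

### 1.1. Some Hard Convex Domains

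**Matrices of bounded trace.** Let $\mathcal S_d$ be the set of $d\times d$ positive semidefinite matrices of trace at most $1$, with the Frobenius norm. This is the motivating domain of Hazan and Kale. For $0<a\le1/2$ we obtain linear regret on $\mathcal S_d$ with $d=O(T)$. For $1/2<a\le3/4$ the rate in the table is attained with $d=O(T^{3/2})$, and for $3/4<a\le1$ it is attained on $[-1,1]\times\mathcal S_d$. In each case the algorithm starts at the origin, whose expected cost is arbitrarily close to optimal.

**Nonnegative vectors.** The same construction, with nonnegative vectors in place of matrices, gives the sharp dependence on $n$.

### 1.2. Discussion of Main Result

The following informal calculation explains the exponents. Suppose that OFW, with step size $\gamma$, spends $\ell$ rounds moving in a direction that no earlier sample penalizes. It travels a distance $\gamma\ell$. The $\ell$ new samples push back with a total gradient of order $\gamma\ell^2$, so some other force must hold the algorithm on its course.

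Two such forces are available. The zigzag of Frank-Wolfe sustains a total gradient of order $t\gamma$, which allows $\ell\approx\sqrt t$. The noise in the last $\ell$ samples supplies a gradient of order $\sqrt\ell$, which allows $\ell\approx\gamma^{-2/3}$. The iterate retains about $1/(\gamma\ell)$ of these directions, each costing $(\gamma\ell)^2$. The regret per round is then about $\gamma\ell$. Our upper bound shows that no other mechanism does more damage.

The lower bounds are specific to OFW, and the hard instance depends on $a$ and $T$. They are consistent with Theorem 4.1 of Hazan and Kale, which states the factor $\sqrt n$. We assume exact arithmetic and do not claim that the hard costs can be evaluated efficiently.

### 1.3. Related Work

For adversarial costs, the rate $T^{3/4}$ is now known to be tight (Weibel et al., 2026; Aggarwal, 2026; Sinha, 2026). For stochastic costs, Lafond et al. (2015) give faster, dimension-dependent bounds for OFW under strong convexity and further assumptions. We know of no earlier result showing that OFW overfits, and of no dimension-free bound for its unregularized stochastic version on general smooth costs.

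The closest work concerns generalization in stochastic convex optimization. Shalev-Shwartz et al. (2009) and Feldman (2016) construct empirical minimizers that overfit, and we use Feldman's idea of indexing nearly orthogonal vectors by sets of samples. Carmon et al. (2024) show that $\tilde O(n/\epsilon+1/\epsilon^2)$ samples suffice for every approximate empirical minimizer. Our Theorem 3.2 follows their Bregman divergence argument and removes a logarithm by chaining.

Amir et al. (2021), Schliserman et al. (2024), Livni (2024) and Burla & Livni (2026) show that gradient descent can overfit when the smoothness is unrestricted. On smooth costs, gradient methods are stable (Hardt et al., 2016). Our removal of ties adapts two ideas from this literature: storing the sample in the iterate (Schliserman et al.) and realizing a prescribed trajectory by convex interpolation (Livni). The potential in Theorem 3.1 was suggested by the decay of the duality gap under continuous best-response dynamics (Hofbauer & Sorin, 2006).

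## 2. Preliminaries

**Stochastic costs.** An instance consists of a compact convex set $\mathcal K\subset\mathbb R^n$ of diameter at most $1$, a starting point $x_1\in\mathcal K$, and a distribution over differentiable convex functions. On $\mathcal K$, each function satisfies
$$\|\nabla f(x)\|\le1,\qquad f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\|y-x\|^2.$$
The costs $f_1,f_2,\dots$ are independent draws. Let $f^*=\mathbf E f_t$, and let $x^*$ minimize $f^*$ over $\mathcal K$. The expected regret is $\sum_{t\le T}r_t$, where
$$r_t=\mathbf E f^*(x_t)-f^*(x^*)\in[0,1].$$

Implied constants depend only on $a$. OFW commutes with dilating the domain and scaling the costs. In the lower bounds it is therefore enough for the diameter, Lipschitz constant and smoothness to be $O(1)$.

**Codes.** Let $\mathcal N$ be either $\{u\in\mathbb R^m:u\ge0,\ \|u\|\le1\}$ or $\mathcal S_m$. In both cases $u\cdot u'\in[0,1]$ for all $u,u'\in\mathcal N$.

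**Lemma 2.1.** *For every finite set $\mathcal B$ there are $m=O(1+\log|\mathcal B|)$ and unit-norm codewords $w_B\in\mathcal N$, $B\in\mathcal B$, with $w_B\cdot w_{B'}\le2^{-12}$ whenever $B\ne B'$. In the matrix case they have rank one.*

*Proof.* Draw independent uniform strings of length $m_0$ over $2^{13}$ letters. By Hoeffding's inequality, two strings agree in more than a $2^{-12}$ fraction of positions with probability $e^{-\Omega(m_0)}$. Take a union bound, encode the letters by standard basis vectors, and normalize. In the matrix case replace each vector $w$ by $ww^\top$. $\square$

## 3. Algorithm and Analysis

### 3.1. Algorithm

Write $\gamma_t=t^{-a}$ and $S_t=\sum_{\tau\le t}f_\tau$.

> **Algorithm 1** OFW (Hazan & Kale, 2012)
>
> For $t=1,\dots,T$:
> 1. Play $x_t$ and receive $f_t$.
> 2. Choose an *answer* $v_t\in\arg\min_{v\in\mathcal K}\nabla S_t(x_t)\cdot v$.
> 3. Let $x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t$.

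Ties may be broken by any rule that depends on the costs received so far.

### 3.2. Analysis

Subtract constants so that $f_t(x^*)=0$ for all $t$. Define the expected empirical cost and the expected Frank-Wolfe gap by
$$E_t=\mathbf E S_t(x_t),\qquad g_t=\mathbf E\,\nabla S_t(x_t)\cdot(x_t-v_t).$$
Then $E_1=r_1$, $-t\le E_t\le g_t$ and $0\le g_t\le t$. Since $f_{t+1}$ is independent of $x_{t+1}$, convexity and smoothness give
$$0\le E_{t+1}-E_t+\gamma_tg_t-r_{t+1}\le t\gamma_t^2.\tag{1}$$
Summing each inequality yields, for $a\ge1/2$,
$$\sum_{s\le t}r_s\le g_t+\sum_{s<t}\gamma_sg_s,\qquad \sum_{s<t}\gamma_sg_s\le3t.\tag{2}$$

**Theorem 3.1.** *For $1/2<a\le1$, the expected regret of OFW is $O(T^{3/2-a}+T^{1-a/3})$ in every dimension.*

*Proof.* We use the potential
$$U_t=g_t+\sum_{s<t}\Big(\gamma_sg_s+\frac{r_{s+1}-r_s}{\gamma_s}\Big).$$
Let $\bar U_N$ be its average over $N\le t<2N$. By (2) and summation by parts,
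$$U_t\ge\big(1+(t-1)^a\big)r_t+\sum_{s<t}\big(1-s^a+(s-1)^a\big)r_s.$$
For $a<1$ this gives $\bar U_N\ge(2-2^a)\sum_{s=2}^Nr_s$. For $a=1$ it gives $U_t\ge tr_t$, so $\bar U_N\ge\sum_{N\le t<2N}r_t$. Since $\bar U_2=O(1)$, summing over powers of two reduces the theorem to
$$\bar U_{2N}-\bar U_N\le O(N\gamma\ell),\tag{3}$$
where $N\ge2$, $\gamma=N^{-a}$ and $\ell=\lceil\max\{\sqrt N,\gamma^{-2/3}\}\rceil\in[2,N]$.

Put $\lambda_t=1-\prod_{j=0}^{\ell-1}(1-\gamma_{t+j})\le\ell\gamma_t$. By Lemma 3.1 below and the choice of $\ell$, for $N\le t<4N$,
$$\sum_{j=0}^{\ell-1}\gamma_{t+j}g_{t+j}-\lambda_tg_t+\sum_{j=1}^{\ell}(r_{t+\ell}-r_{t+j})\le O(\gamma^2\ell^3).\tag{4}$$

We take a weighted sum of these inequalities. Let $\varphi_t$ rise linearly from $0$ at $N-1$ to $1$ at $2N-1$, fall linearly to $0$ at $4N-1$, and vanish elsewhere. Set $c_t=\varphi_t/\gamma_t$, extended by zero, and $\delta_t=c_{t-1}-c_t$. Then
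$$\bar U_{2N}-\bar U_N=\sum_t\varphi_t(U_{t+1}-U_t)=\sum_s(\varphi_{s-1}-\varphi_s+\gamma_s\varphi_s)g_s+\sum_s\delta_sr_s.\tag{5}$$
Multiply (4) by $c_t/L$, where $L=\binom\ell2$, and sum over $t$. The right side is $O(N\gamma\ell)$. We show that the left side differs from (5) by $O(N\gamma\ell)$. Only indices $s\in[N,5N]$ occur.

Let $\omega_s=\max_{s-\ell<i\le s}|\delta_i-\delta_s|$. The second differences of $c$ are $O(N^{a-2})$, except at three corners, where they are $O(N^{a-1})$. Hence $\sum_s\omega_s=O(\ell/(N\gamma))$.

The coefficient of $r_s$ is $L^{-1}\sum_{j=1}^\ell(c_{s-\ell}-c_{s-j})$. This is an average of values $\delta_i$ with $s-\ell<i\le s$, so it equals $\delta_s+O(\omega_s)$.

The coefficient of $g_s$ is
$$\frac{\gamma_s}{L}\sum_{j=0}^{\ell-1}(c_{s-j}-c_s)+c_s\frac{\ell\gamma_s-\lambda_s}{L}.$$
The first term equals $\gamma_s\delta_s+O(\gamma\omega_s)$ for the same reason. For the second, Bonferroni's inequalities give
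$$\lambda_s=\sum_j\gamma_{s+j}-\sum_{i<j}\gamma_{s+i}\gamma_{s+j}+O(\gamma^3\ell^3).$$
Also $\gamma_s-\gamma_{s+j}=j(\gamma_{s-1}-\gamma_s)+O(\gamma\ell^2/N^2)$. Since $1/N\le\gamma$, we obtain
$$(\ell\gamma_s-\lambda_s)/L=\gamma_{s-1}-\gamma_s+\gamma_s^2+O(\gamma^3\ell).$$
Finally, $\varphi_{s-1}-\varphi_s=\gamma_s\delta_s+c_s(\gamma_{s-1}-\gamma_s)+O(N^{-2})$. The coefficient of $g_s$ therefore matches that in (5) up to $O(\gamma\omega_s+\gamma^2\ell)$.

By $r_s\le1$, $g_s\le5N$ and (2), the total discrepancy is
$$O\Big(N\gamma\sum_s\omega_s+\gamma\ell\sum_{s\le5N}\gamma_sg_s\Big)=O(\ell+N\gamma\ell)=O(N\gamma\ell).$$
This proves (3). $\square$

**Lemma 3.1.** *The left side of (4) is at most $\ell(t+\ell)\gamma_t^2+\ell\lambda_t^2+\sqrt\ell\,\lambda_t$.*

*Proof.* We have $x_{t+\ell}-x_t=\lambda_t(v-x_t)$ for some $v\in\mathcal K$. By convexity and the optimality of $v_t$,
$$\mathbf E S_t(x_{t+\ell})\ge E_t-\lambda_tg_t.$$
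Bound each of $f_{t+1},\dots,f_{t+\ell}$ from below by its tangent at $x_t$. These costs are independent of $x_t$, so the sum of their gradients there is at expected distance at most $\sqrt\ell$ from $\ell\nabla f^*(x_t)$. Since $\|x_{t+\ell}-x_t\|\le\lambda_t$,
$$\begin{aligned}\mathbf E\sum_{j=1}^\ell f_{t+j}(x_{t+\ell})&\ge\ell\,\mathbf E\big[f^*(x_t)+\nabla f^*(x_t)\cdot(x_{t+\ell}-x_t)\big]-\sqrt\ell\,\lambda_t\\&\ge\ell r_{t+\ell}-\ell\lambda_t^2-\sqrt\ell\,\lambda_t.\end{aligned}$$
Adding the two displays bounds $E_{t+\ell}$ from below. Summing (1) over rounds $t,\dots,t+\ell-1$ bounds it from above. Comparing the two bounds proves the lemma. $\square$

**Theorem 3.2.** *For $a=1/2$, the expected regret of OFW is $O(\sqrt T+n\log(1+T/n))$.*

*Proof.* By (1), $E_{t+1}\le(1-t^{-1/2})E_t+2$, so $E_t\le2\sqrt t$ by induction. Let
$$D_\tau(x)=f_\tau(x)-\nabla f_\tau(x^*)\cdot(x-x^*),\qquad D=\mathbf ED_\tau.$$
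Each $D_\tau$ is nonnegative, $2$-Lipschitz and zero at $x^*$. Since $\nabla f^*(x^*)\cdot(x_t-x^*)\ge0$, Lemma 3.2 below gives
$$\begin{aligned}tr_t&\le O(n)+2\,\mathbf E\Big[\sum_{\tau\le t}D_\tau(x_t)+t\nabla f^*(x^*)\cdot(x_t-x^*)\Big]\\&\le O(n)+2E_t+2\,\mathbf E\|\nabla S_t(x^*)-t\nabla f^*(x^*)\|=O(n+\sqrt t).\end{aligned}$$
Now sum the bound $r_t\le\min\{1,O(n/t+t^{-1/2})\}$. $\square$

**Lemma 3.2.** $\mathbf E\sup_{x\in\mathcal K}\big[tD(x)-2\sum_{\tau\le t}D_\tau(x)\big]=O(n)$.

*Proof.* We use offset symmetrization, as in Liang et al. (2015). For independent copies $D'_\tau$, write $D'_\tau-2D_\tau=\frac32(D'_\tau-D_\tau)-\frac12(D'_\tau+D_\tau)$. Inserting independent uniform signs $\epsilon_\tau$ in the differences bounds the expectation by $\mathbf EX$, where
$$X=\sup_x\sum_\tau(3\epsilon_\tau-1)D_\tau(x).$$

Condition on the costs. Let $V_\rho$ be the set of vectors $(D_\tau(x))_{\tau\le t}$ whose entries sum to at most $\rho$. It contains $0$. The members coming from $x$ and $x'$ have squared distance at most $4\rho\|x-x'\|$. Thus $V_\rho$ has diameter at most $2\sqrt\rho$, and its covering numbers satisfy $N(\eta)\le(12\rho/\eta^2)^n$ for $\eta\le2\sqrt\rho$.

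Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in V_\rho}\epsilon\cdot v\le C\Big(\int_0^\infty\sqrt{\log N(\eta)}\,d\eta+u\operatorname{diam}V_\rho\Big).$$
The right side is $O(\sqrt\rho(\sqrt n+u))$. So for $\rho\ge C'n$, the supremum exceeds $\rho/6$ with probability at most $2e^{-c\rho}$.

Suppose that $x$ witnesses $X>s>0$, and take the least $\rho\in\{s,2s,4s,\dots\}$ with $\sum_\tau D_\tau(x)\le\rho$. Then $\sum_\tau\epsilon_\tau D_\tau(x)>\rho/6$. Hence $\Pr[X>s]\le\sum_{j\ge0}2e^{-c2^js}$ for $s\ge C'n$, and $\mathbf EX=O(n)$. $\square$

## 4. Regret Lower Bounds

We first construct instances with a convenient tie-breaking rule. Section 4.2 shows how to enforce any such rule through the costs.

### 4.1. The Construction

The costs are indexed by samples $z_1,z_2,\dots$ from a finite set $Z$. Fix a threshold $\theta>0$ and a family $\mathcal B$ of subsets of $Z$, called *labels*, with codewords from Lemma 2.1.

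**Penalties.** Define
$$P_z(p)=\tfrac12\operatorname{dist}^2\big(p,\ \{p':w_B\cdot p'\le\theta\text{ for all labels }B\ni z\}\big).$$
This function is convex and vanishes at $0$. Its gradient is $1$-Lipschitz and is always a nonnegative combination of codewords.

Call $p$ *pure for $B$* if $w_{B'}\cdot p\le\theta$ for all $B'\ne B$. Subtracting a nonnegative multiple of $w_B$ preserves these inequalities. So for such $p$ only the constraint of $B$ affects the projection, and
$$P_z(p)=\tfrac12\mathbf 1[z\in B](w_B\cdot p-\theta)_+^2,\qquad\nabla P_z(p)=\mathbf 1[z\in B](w_B\cdot p-\theta)_+w_B.\tag{6}$$

**Domain.** A point has $J$ blocks $(y_i,y_i',p_i)$, with each component in the ambient space of $\mathcal N$. We call $y_i,y_i'$ the *keys* and $p_i$ the *load*. Let $\mathcal M\subset\mathbb R^3$ be the convex hull of the eight points
$$(\alpha,\alpha',0),\quad(-1,\alpha,1),\quad(\alpha,-1,1),\qquad\alpha,\alpha'\in\{-\tfrac12,2\}.$$
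For $\xi\in\mathcal M$ and $u\in\mathcal N$, the *move $\xi$ on $u$ in block $i$* is the point that equals $(\xi_1u,\xi_2u,\xi_3u)$ in block $i$ and zero elsewhere. It is *loading* if $\xi_3=1$. Let $\mathcal K_0$ be the convex hull of all moves. It contains $0$ and lies in the ball of radius $3$, and all its loads lie in $\mathcal N$. We start at $x_1=0$.

**Lemma 4.1.** *Consider a linear objective on $\mathcal K_0$ whose load components are nonnegative combinations of codewords.*

1. *If its key components vanish, every move with $\xi_3=0$ is a minimizer.*
2. *Suppose it equals $(Qw_B,0,\pi w_B)$ in block $i$, with $Q,\pi\ge0$, and its other key components vanish. If $\pi\le Q/2$, every move $(-1,\alpha,1)$ on $w_B$ in block $i$, with $\alpha\in[-\frac12,2]$, is a minimizer. Otherwise the move $(-\frac12,0,0)$ on $w_B$ in block $i$ is a minimizer.*

*The same holds with the two keys exchanged.*

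*Proof.* In a block with zero key components, every move has nonnegative value, and the value is zero if $\xi_3=0$. In part 2, a move in block $i$ has value $(Q\xi_1+\pi\xi_3)(w_B\cdot u)$. The first factor has minimum $\min\{-Q/2,\pi-Q\}\le0$. The second lies in $[0,1]$ and equals $1$ at $u=w_B$. $\square$

**Runs.** Our first two lower bounds use the costs
$$f_z=\sum_i\Big(\tfrac12\|y_i\|^2+\tfrac12\|y_i'\|^2+P_z(p_i)\Big).\tag{7}$$
A *run* of length $\ell$ from round $s$ is the following sequence of moves on $w_B$ in block $i$. Round $s$ uses $(\alpha_s,0,0)$. Rounds $t=s+1,\dots,s+\ell$ use $(-1,\alpha_t,1)$ and $(\alpha_t,-1,1)$ alternately, starting with the former. Here $\alpha_{s+\ell}=0$, and otherwise
$$\alpha_t=\frac{\gamma_{t+1}}{\gamma_t(1-\gamma_{t+1})}.$$

**Lemma 4.2.** *Take the costs (7). Suppose that $\gamma_s\le1/2$, all keys of $x_s$ vanish, and $B$ contains none of $z_1,\dots,z_s$. Suppose also that in each round $s<t\le s+\ell$ of the run, $p_i$ is pure for $B$ and $\ell\|p_i\|\le t\gamma_t/2$. Then every move of the run is a valid answer, and all keys vanish after it.*

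*Proof.* We have $\alpha_t\in[0,2]$, and the first move is valid by Lemma 4.1(1). In each later round $t$, one key equals $\frac{\gamma_t}{1-\gamma_t}w_B$ and the other is zero. This follows by induction: the entry $-1$ cancels the nonzero key exactly, and $\alpha_t$ sets the other.

So $\nabla S_t(x_t)$ has the form in Lemma 4.1(2), with $Q\ge t\gamma_t$. At most $\ell$ samples so far lie in $B$, so (6) gives $\pi\le\ell\|p_i\|\le Q/2$. $\square$

### 4.2. Removing Ties

Let $\mathbb D$ be the unit disc. A point of a convex set is *exposed* if it is the unique minimizer of some linear function.

**Lemma 4.3.** *Fix a horizon $T$, finitely many costs $f_z$ on $\mathcal K$, the start $x_1=0$, and a deterministic tie-breaking rule. Let $\tilde{\mathcal K}\ni0$ be compact and convex, and let linear maps $\Lambda,\Lambda'$ send it into $\mathcal K,\mathbb D$ respectively. Suppose that for every answer $v$ of the rule and every unit vector $e\in\mathbb D$, some exposed point of $\tilde{\mathcal K}$ is sent to $(v,e)$.*

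*Then there are smooth convex functions $\chi_z$ with the following property. For every $\varepsilon>0$, OFW on the costs $f_z\circ\Lambda+\varepsilon\chi_z$, started at $0$, meets no ties, and its iterates satisfy $\Lambda\tilde x_t=x_t$.*

*Proof.* We first record the history in the disc. Choose distinct positive numbers $b_z$, and run OFW on $\mathbb D$ from $0$ with costs
$$k_z(e)=\tfrac\kappa2e_1^2-\delta b_ze_1-e_2.$$
Let $c_t$ be the first coordinate of its iterate, and let $\bar b_t$ be the mean of $b_{z_1},\dots,b_{z_t}$. The answer in round $t$ is the unit vector along $(\delta\bar b_t-\kappa c_t,1)$. By induction,
$$\lim_{\delta\to0}\frac{c_{t+1}}\delta=\sum_{s\le t}\bar b_s\gamma_s\prod_{j=s+1}^t(1-\gamma_j-\kappa\gamma_j).$$
The $s$-th term has degree exactly $t-s$ in $\kappa$. This polynomial therefore determines $t$ and $\bar b_1,\dots,\bar b_t$, and hence the history $\sigma=(z_1,\dots,z_t)$. There are finitely many histories of length at most $T$, including the empty one. So we can fix $\kappa>0$, and then $\delta>0$, such that the values $c_\sigma$ reached after them are all distinct.

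For each nonempty history $\sigma$, choose an exposed point $\tilde v_\sigma$ that is sent to the answer of the rule and the answer on the disc. Let the linear function $u_\sigma$ be uniquely minimized there. Let $\tilde x_\sigma$ be the iterate that these answers produce after $\sigma$. For $\sigma=(z_1,\dots,z_{t-1})$ with $t\le T$, put
$$u'_{\sigma,z}=u_{\sigma z}-\frac1t\sum_{\tau<t}u_{\sigma z_\tau},\qquad\text{so that}\qquad\sum_{\tau\le t}u'_{\sigma,z_\tau}=u_{\sigma z_t}\ \text{ for every }z_t.$$

Let $A_{\sigma,z}$ be the affine tangent of $k_z\circ\Lambda'$ at $\tilde x_\sigma$. At that point it exceeds every other $A_{\sigma',z}$ by $\frac\kappa2(c_\sigma-c_{\sigma'})^2>0$. For small $\varepsilon'>0$, the function $\max_\sigma(A_{\sigma,z}+\varepsilon'u'_{\sigma,z})$ therefore agrees with its $\sigma$-th piece near $\tilde x_\sigma$. Convolving with a sufficiently narrow smooth probability density gives a smooth convex $\chi_z$ with the same gradients at these points.

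At $\tilde x_\sigma$, the objective in round $t$ is now a sum of three linear functions. They are the original objective, $\varepsilon$ times the disc objective, and $\varepsilon\varepsilon'u_{\sigma z_t}$. The point $\tilde v_{\sigma z_t}$ minimizes all three, and it minimizes the last uniquely. Induction on $t$ completes the proof. $\square$

For small $\varepsilon$, the added term has an arbitrarily small effect on the Lipschitz constant, the smoothness and the regret against $0$. We use two choices of $\tilde{\mathcal K}$. Both have diameter $O(1)$ and $\|\Lambda\|=O(1)$.

**Vectors.** Take $\tilde{\mathcal K}=\{(x,\rho):x\in\mathcal K,\ \|x\|^2\le\rho\le16\}\times\mathbb D$, with the coordinate projections. Each point $(v,\|v\|^2,e)$ with $\|e\|=1$ is exposed. This adds three dimensions.

**Matrices.** Let $\mathcal N=\mathcal S_m$ and $d=8Jm$. Index the diagonal $m\times m$ blocks $X_{i,\xi}$ of $X\in\mathcal S_d$ by $i\le J$ and the eight generators $\xi$ of $\mathcal M$. The map with $i$-th block $\sum_\xi(\xi_1X_{i,\xi},\xi_2X_{i,\xi},\xi_3X_{i,\xi})$ sends $\mathcal S_d$ into $\mathcal K_0$ and has norm $O(1)$. For a convex combination $\sum_\xi\beta_\xi\xi$, the corresponding move on $ww^\top$ in block $i$ is the image of $uu^\top$, where the unit vector $u$ has pieces $\sqrt{\beta_\xi}\,w$ in the positions $(i,\xi)$.

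Now take $\tilde{\mathcal K}=\mathcal S_{2d}$, and write its elements in $d\times d$ blocks $Y_{jk}$. Let $\Lambda$ apply the preceding map to $Y_{11}+Y_{22}$, and let $\Lambda'Y=(\operatorname{tr}Y_{11}-\operatorname{tr}Y_{22},\,2\operatorname{tr}Y_{12})\in\mathbb D$. The projector onto $(u\cos\phi,u\sin\phi)$ is exposed. It is sent to the required move and to $(\cos2\phi,\sin2\phi)$. An additional factor $[-1,1]$ with answers $\pm1$ carries over unchanged.

From now on we may therefore break ties as we wish, provided that we use moves on codewords.

### 4.3. Long Steps

We begin with three one-dimensional instances, none of which has ties.

- For $a=0$, take the fixed cost $x^2/2$ on $[-1,1]$ and $x_1=1$. The iterates alternate between $\pm1$, so the regret is linear.
- For $a>1$, let $\beta=\prod_{t\ge2}(1-t^{-a})>0$. Take the cost $(x-\beta/2)^2/2$ on $[0,1]$ and $x_1=0$. Then $x_2=1$ and $x_t\ge\beta$ for $t\ge2$, so the regret is again linear.
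- For the standard $\Omega(\sqrt T)$ bound, take costs $(\zeta_t+\frac1{8T})x$ on $[-1,1]$, where the signs $\zeta_t$ have mean $\frac1{4\sqrt T}$ or $-\frac1{4\sqrt T}$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Averaged over the two laws, each round costs at least $\frac14\cdot\frac1{8\sqrt T}$.

**Theorem 4.1.** *For $0<a\le1/2$, some instance in $\mathbb R^n$ forces expected regret $\Omega(\sqrt T+n\log(1+T/n))$.*

*Proof.* Let $T'=\min\{T,n^2\}$. Since $n\log(1+T/n)\le n\log(1+T'/n)+2\sqrt T$, it suffices to force regret $\Omega(n\log(1+T'/n))$. We may assume that $n$ and $T$ exceed a large constant, since otherwise the $\sqrt T$ bound is enough.

Let $k$ be the largest power of two with $k\le\min\{cn,T'/2\}$, for a small constant $c$. For each $j$ with $k\le2^j\le T'/2$, take a separate set $Z_j$ of $k$ points, each of probability $2^{-j-1}$. The total mass is at most $1$, and a dummy point receives the rest. The labels are all subsets of the individual sets $Z_j$.

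Use one block, the costs (7) and $\theta=2^{-6}$. Then $m=O(k+\log\log n)$. For small $c$, the vector construction has dimension $3m+3\le n$ after ties are removed.

Fix $j$ and consider the rounds in $[2^j,2^{j+1})$. Put $\gamma=2^{-(j+1)a}$ and $\ell=\lfloor1/(8\gamma)\rfloor$. Then $\gamma_t\in[\gamma,2\gamma]$, and $\gamma\ell\ge1/16$ because $k$ is large. Divide these rounds into epochs of length $82\ell$. An epoch starting at round $s$ makes a run with label
$$B=Z_j\setminus\{z_1,\dots,z_s\}.$$
In every round outside a run, answer $0$, as Lemma 4.1(1) permits.

Each run is followed by at least $80\ell$ zero answers, so every epoch starts with $\|p\|\le e^{-5}<2^{-7}$. Throughout the epoch, $w_{B'}\cdot p\le2^{-7}+2^{-12}\le\theta$ for $B'\ne B$. Also $t\gamma_t\ge1/\gamma_t\ge2\ell$. Lemma 4.2 therefore applies.

Whenever the steps lie in $[\gamma,2\gamma]$, Bernoulli's inequality shows that
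$$v_\tau\text{ has weight at least }\gamma/2\text{ in }x_t\quad\text{for }\tau<t\le\tau+1/(4\gamma).\tag{8}$$
So $w_B\cdot p\ge\gamma\ell/2\ge2\theta$ in the $\ell$ rounds after the run. Each point of $Z_j$ lies in $B$ with probability at least $(1-2^{-j-1})^{2^{j+1}}\ge1/4$. By (6), each of these rounds has $r_t=\Omega(k2^{-j})$.

Since $\ell=O(2^{j/2})$, there are $\Omega(2^j)$ such rounds. Each $j$ thus contributes $\Omega(k)$, for a total of $\Omega(k\lfloor\log_2(T'/k)\rfloor)=\Omega(n\log(1+T'/n))$. $\square$

With the parameters for $n=T$, the matrix construction gives linear regret on $\mathcal S_{O(T)}$.

### 4.4. Short Steps

Let $1/2<a\le1$, let $T$ be large, and put $\gamma=T^{-a}$. Then $\gamma_t\in[\gamma,2\gamma]$ for $T/2\le t\le T$. We will choose $\ell=\Omega(\sqrt T)$ such that $\lambda:=\gamma\ell\to0$. Let $z$ be uniform on $2T$ points, let every subset be a label, and set $\theta=\lambda/8$.

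Divide the rounds after $\lceil T/2\rceil$ into epochs of length $144\ell$. Outside complete epochs, the answer in $\mathcal K_0$ is $0$. Epoch $i$ uses only moves on $w_{B_i}$ in block $i$, where $B_i$ consists of the points not seen up to and including its first round. Thus $B_i$ has probability at least $1/2$. The load $p_i$ is a nonnegative multiple of $w_{B_i}$ of norm at most $288\lambda$, so it is always pure for $B_i$. The size of the construction is $Jm=O(T^{3/2})$.

Call an epoch *successful* if it contains at least $\ell/2$ loading moves.

**Lemma 4.4.** *Suppose that $f^*(0)=0$ and $f^*\ge\sum_i\mathbf E_zP_z(p_i)$. If every epoch is successful with probability $\Omega(1)$, the expected regret is $\Omega(T\lambda)$.*

*Proof.* For $t\ge3T/4$, the preceding $1/(4\gamma)$ rounds contain $\Omega(1/\lambda)$ complete epochs. By (8), each successful one has $w_{B_i}\cdot p_i\ge\lambda/4$ in round $t$. By (6), it contributes at least $\frac14(\lambda/8)^2$ to $f^*(x_t)$. Hence $r_t=\Omega(\lambda)$. $\square$

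#### 4.4.1. Overfitting Driven by Zigzag

**Theorem 4.2.** *For $1/2<a\le1$, some instance forces expected regret $\Omega(T^{3/2-a})$.*

*Proof.* Take the costs (7) and $\ell=\lfloor\sqrt T/4\rfloor$. Each epoch makes one run and then answers $0$. During the run, $\ell\|p_i\|\le2\gamma\ell^2\le t\gamma_t/2$, so Lemma 4.2 applies. Every epoch is successful, and Lemma 4.4 gives the bound. $\square$

#### 4.4.2. Overfitting Driven by Noise

We now add a coordinate $q$ that tracks a random walk. A key can be built at no cost while $q$ is in one region. When the walk carries $q$ into another region, the key becomes costly, and the fastest way to reduce it is a loading move.

**Theorem 4.3.** *For $3/4<a\le1$, some instance forces expected regret $\Omega(T^{1-a/3})$.*

*Proof.* We will choose a large constant $A\ge1$ and then a small constant $c>0$. Set
$$\ell=\lceil c\gamma^{-2/3}\rceil,\qquad h=\frac\lambda A,\qquad\mu=\frac{100\sqrt\ell}{Th},\qquad\nu=\frac{2^{18}\ell}T.$$
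Both $\mu$ and $\nu$ are $\Theta(T^{2a/3-1})$. In particular they tend to $0$, while $\mu\sqrt T\to\infty$.

*The costs.* Fix a smooth $20$-periodic function $\psi_0$ with values in $[1,64]$, equal to $64$ on $[-4,4]$ and to $1$ on $[6,14]$. Put
$$\psi(q)=\lambda\psi_0(q/h),\qquad H(s)=\max_{0\le\alpha\le\lambda}(\alpha s-\alpha^2/2),$$
so that $H'(s)=\min\{s_+,\lambda\}$. The domain is $[-1,1]\times\mathcal K_0$, with first coordinate $q$. A sample is a pair $(z,\zeta)$, where $\zeta$ is an independent uniform sign. With $y=(y_1,\dots,y_J)$, its cost is
$$f_{z,\zeta}=\frac\mu2q^2-\zeta q+\nu H(\|y\|-\psi(q))+\sum_iP_z(p_i).$$
The ratio $\nu/\mu$ tends to $2^{18}c^{3/2}/(100A)$. Given $A$, we can therefore choose $c$ so that
$$\nu\lambda\|\psi''\|_\infty\le\mu,\qquad\nu\lambda\|\psi'\|_\infty\le\mu h/4.\tag{9}$$

The first inequality makes $\frac\mu2q^2+\nu\alpha(\|y\|-\psi(q))$ convex for each $\alpha\in[0,\lambda]$. Taking the maximum in the definition of $H$ shows that the cost is convex. Since $\psi\ge\lambda$, the gradient of the term containing $H$ is
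$$\nu H'(\|y\|-\psi(q))\,\Big(-\psi'(q),\ \frac y{\max\{\|y\|,\lambda\}}\Big).$$
The factor $H'(\cdot)$ is at most $\lambda$ and is $O(1)$-Lipschitz. The vector is bounded and $O(1/\lambda)$-Lipschitz. The costs are thus $O(1)$-Lipschitz and $O(1)$-smooth. They meet the conditions on $f^*$ in Lemma 4.4.

*The answers.* The linear optimization separates over the two factors of the domain. Break ties in $q$ toward $1$. In epoch $i$ we maintain $y_i=\eta w_{B_i}$ with $\eta\ge0$, and all other keys zero. The objective on $\mathcal K_0$ then has the form in Lemma 4.1, with
$$Q=t\nu H'(\eta-\psi(q_t)),\qquad\pi\le144\ell\cdot288\lambda\le2^{16}\ell\lambda.\tag{10}$$
We use the following valid answers.

- If $Q>0$, use $(-1,0,1)$ when $\pi\le Q/2$, and $(-\frac12,0,0)$ otherwise.
- If $Q=0$ in the first $16\ell$ rounds of the epoch, use $(2,0,0)$.
- If $Q=0$ later, use $(\alpha,0,0)$ with the least $\alpha\ge-\frac12$ that keeps $\eta\ge0$.

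When $Q>0$ we have $\eta>\lambda=\gamma\ell$, so $\eta$ stays nonnegative. The first $16\ell$ rounds raise $\eta$ to at most $64\lambda\le1$. Each of the remaining $128\ell$ rounds lowers it by at least $\gamma/2$ or sets it to zero. So each epoch ends with all keys zero.

*Tracking.* Let $M_t=\sum_{s\le t}\zeta_s$ and $\hat q_t=M_t/(\mu t)$. By (9), the answer in $q$ is $-1$ if $q_t>\hat q_t+h/4$, and $1$ if $q_t<\hat q_t-h/4$.

Let $\mathcal G$ be the event that $|\hat q_t|\le1/(32A)$ for all $t\in[T/8,T]$. Since $\mu\sqrt T\to\infty$, Kolmogorov's inequality gives $\Pr[\mathcal G]=1-o(1)$. Define
$$W_t=\max_{s\le t}\big(|M_t-M_s|-\beta(t-s)\big),\qquad\beta=\gamma\mu T/8.$$
We claim that on $\mathcal G$, for $T/2<t\le T$,
$$|q_t-\hat q_t|\le\frac h2+\frac{2W_t}{\mu T}.\tag{11}$$

By symmetry it suffices to bound $q_t-\hat q_t$. Let $s\in[T/8,t)$ be the last round with $q_s\le\hat q_s+h/4$. If there is none, all answers in this interval were $-1$. Since $\gamma_j\ge1/j$, we then have $1+q_t\le2(T/8)/(t-1)\le3/4$, so $q_t<\hat q_t$.

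Otherwise, round $s$ raises $q$ by at most $16\gamma$, and each later round before $t$ lowers it by at least $\gamma/2$. Hence
$$q_t-\hat q_t\le h/4+17\gamma+|\hat q_t-\hat q_s|-\gamma(t-s)/2.$$
Moreover, since $1/t\le2\gamma$,
$$|\hat q_t-\hat q_s|=\Big|\frac{M_t-M_s}{\mu t}-\hat q_s\frac{t-s}t\Big|\le\frac{2|M_t-M_s|}{\mu T}+\frac{\gamma(t-s)}4.$$
As $17\gamma\le h/4$ for large $T$, this proves (11).

Call round $t$ *good* if $W_t\le25\sqrt\ell$. On $\mathcal G$, good rounds have $|q_t-\hat q_t|\le h$. For a simple random walk $R_k$, the process $e^{2\beta(R_k-\beta k)}$ is a supermartingale. Apply the maximal inequality to the walk read backward from $t$, and to its negative. A round then fails to be good with probability at most $2e^{-50\beta\sqrt\ell}=2e^{-625A}$.

*A favorable event.* Consider an epoch whose first round is $s+1$, and put $Y_j=M_{s+j}/(\mu s)$. On $\mathcal G$, for $j\le16\ell$,
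$$|Y_j-\hat q_{s+j}|=|\hat q_{s+j}|\,j/s\le h.$$
The process $Y$ is a symmetric random walk whose step size lies between $h/(100\sqrt\ell)$ and $h/(50\sqrt\ell)$. Let $\mathcal E$ be the event that all of the following hold:

1. $Y_\ell$ is within $h$ of $20h\mathbb Z$.
2. $|Y_j-Y_\ell|\le h$ for $\ell\le j\le14\ell$.
3. $Y_{15\ell}$ is within $h$ of $10h+20h\mathbb Z$.
4. $|Y_j-Y_{15\ell}|\le h$ for $15\ell\le j\le16\ell$.

Conditionally on the preceding part of the walk, items 2 and 4 each have probability at least $1/2$, by Kolmogorov's inequality. Items 1 and 3 each hold if an $\ell$-step increment lands in a prescribed interval of length $2h$ inside $[-11h,11h]$. By the Berry–Esseen theorem, this has probability at least an absolute constant for large $\ell$. So $\Pr[\mathcal E]\ge c_0>0$, where $c_0$ does not depend on $A$ or $c$.

Choose $A$ so that $64e^{-625A}\le c_0/2$. By Markov's inequality, with probability at least $c_0/2-o(1)$, both $\mathcal E$ and $\mathcal G$ hold and all but at most $\ell/2$ of the first $16\ell$ rounds are good. We show that the epoch is then successful.

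*Success.* In every good round of $(s+\ell,s+14\ell]$, $q_t$ is within $4h$ of $20h\mathbb Z$. Thus $\psi(q_t)=64\lambda$ and $Q=0$, so $\eta$ rises by at least $\gamma$. No round lowers $\eta$ by more than $4\gamma$. After this interval, $\eta\ge12.5\lambda-2\lambda$, and so $\eta\ge2.5\lambda$ for the next $2\ell$ rounds.

In every good round of $(s+15\ell,s+16\ell]$ we similarly have $\psi(q_t)=\lambda$. By (10), $Q=t\nu\lambda\ge2^{17}\ell\lambda\ge2\pi$. All these rounds, at least $\ell/2$ of them, use loading moves.

Lemma 4.4 now gives regret $\Omega(T\lambda)=\Omega(T^{1-a/3})$. $\square$

Theorem 1.1 follows from Theorems 3.1, 3.2 and 4.1–4.3, the one-dimensional instances, Lemma 4.3, and the trivial upper bound $T$.

## 5. Conclusions and Open Problems

The guarantee of Hazan and Kale for smooth stochastic costs improves to $\sqrt T+n\log(1+T/n)$ and no further. Changing the step exponent removes the dependence on dimension, but the regret is then at least of order $T^{2/3}$. Smoothness, which makes gradient steps safe for reusing data, gives only partial protection to Frank-Wolfe steps.

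We leave open the exact dependence on $n$ for $1/2<a\le1$, and whether line search or an irregular schedule can beat $T^{2/3}$ with the exact empirical gradient. It would also be interesting to know whether efficiently computable costs can produce the same rates at bounded precision.
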